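# Signed Binary Gradient Coding: Perfect Load Balance and Sharp Asymptotic Alphabet Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact gradient code for $n$ workers and $s$ stragglers is *balanced* if every worker holds the fraction $(s+1)/n$ of the data, the least possible maximum load. When $(s+1)\nmid n$, the known general constructions either use an alphabet that grows with $s$ or give up balance. We determine asymptotically which alphabets allow balance, for codes that encode each gradient coordinate separately into one symbol per worker. For every $q\ge2$ and $\varepsilon>0$, balanced $q$-ary codes exist for all but finitely many pairs $(n,s)$ with $s\ge2$ and $s+1\le(1-1/q-\varepsilon)n$. If $s+1>(1-1/q)n$, then in every $q$-ary code, linear or not, some worker holds the entire dataset. For large $s$ and $s+1\le(1/2-\varepsilon)n$, all encoding and decoding coefficients can be taken in $\{0,\pm1\}$, so one balanced code works over $\mathbb R$, $\mathbb F_2$ and every other abelian group. In contrast, linear codes on the cyclic assignment need unbounded fields along $n=3(s+1)+1$. For large $s$ and $s+1\le(3/4-\varepsilon)n$, we also obtain balanced schemes that deliver compressed gradients bit for bit, with no communication overhead.

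**Index Terms.** Gradient coding, straggler mitigation, field size, load balancing, Plotkin bound, gradient compression.

## I. Introduction

In synchronous distributed learning, a master adds up the partial gradients computed by $n$ workers, so a few slow workers can delay every iteration. Gradient coding, due to Tandon et al. [2], replicates the data so that any $n-s$ messages determine the sum. Every data chunk must then be stored $s+1$ times, and some worker holds at least the fraction $(s+1)/n$ of the data. We call a code *balanced* if it meets this bound.

When $(s+1)\mid n$, the fractional repetition code (FRC) of [2] is balanced and uses only additions. For other parameters there are two approaches. The first keeps the balance and uses MDS codes, with real or complex coefficients [2], [3], [4], or over a finite field with at least $n$ elements [5]. Combining such a code with FRC groups reduces the field size to order $s$. The second approach keeps the additions and gives up the balance. It includes the generalized fractional repetition code (GFRC) of Charalambides et al. [6] and the binary cyclic gradient code (BCGC) of Ou-azzou, Kissami and Bergou [1]. The latter authors also show that large decoding coefficients can amplify compression errors, which makes small coefficients valuable.

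This leaves a basic question: how simple can the arithmetic of a balanced code be? With coefficients $0$ and $1$ over $\mathbb R$, balance forces $(s+1)\mid n$. We show that allowing subtraction removes this constraint, for large $s$, up to a straggler fraction arbitrarily close to one half. No balanced code of this kind exists when $n/2<s+1<n$. We also find the corresponding threshold for every finite alphabet. To our knowledge, no earlier construction is balanced over a fixed alphabet without arithmetic conditions on $n$ and $s$.

The results concern codes that treat each coordinate separately, as those of [1]–[6] do. They are as follows.

- **Signed binary codes.** If $s\ge s_0(\varepsilon)$ and $s+1\le(1/2-\varepsilon)n$, there is a balanced code with all encoding and decoding coefficients in $\{0,\pm1\}$ (Theorem III.3). It uses $n$ chunks, or $2n$ when $n$ and $s$ are both odd, where $n$ chunks are impossible.
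- **An explicit code.** For every $s\ge2$ and $n\ge55(s+1)$, we give an explicit balanced code with encoding coefficients in $\{0,\pm1\}$. Its decoding coefficients lie in $\{0,\pm1\}$ for even $s$ and in $\{0,\pm1,\pm2\}$ for odd $s$ (Theorem III.6).
- **The threshold for every alphabet.** Balanced $q$-ary codes exist for all but finitely many $(n,s)$ with $s\ge2$ and $(s+1)/n\le1-1/q-\varepsilon$. Above $1-1/q$, some worker must hold all the data (Theorem IV.1). For $q=2$, the case $s=1$ is a true exception, and the margin $\varepsilon n$ cannot be replaced by a constant (Proposition IV.2).
- **The cyclic assignment.** The standard cyclic assignment supports a code over $\mathbb F_2$ only when $(s+1)\mid n$. For $n=\ell(s+1)+1$ with $\ell$ fixed, its linear codes need fields of size $\Omega(\log n/\log\log n)$ (Theorem IV.3).
- **Compression.** If $s\ge s_0(\varepsilon)$ and $s+1\le(3/4-\varepsilon)n$, a balanced scheme reproduces the straggler-free compressed update on a fixed data partition, for every deterministic fixed-length compressor (Proposition V.1).

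The main construction groups the chunks into $O(\log^2 n)$ blocks whose sizes are powers of two. This meets the load constraints exactly and leaves few enough blocks for a random coding argument of Gilbert–Varshamov type. The signed decoders come from Fourier inversion, a method used for designs and discrepancy in [8], [9]. The converse adapts Plotkin's averaging argument [7].

Section II fixes the model. Section III constructs the codes, and Section IV proves the impossibility results. Section V treats compression, and Section VI lists open questions.

## II. Preliminaries

We write $[n]:=\{0,\ldots,n-1\}$, $r:=s+1\le n$ and $p:=r/n$. For $x\in\mathbb R/\mathbb Z$, $\|x\|$ is the distance from $x$ to $0$.

### A. Gradient coding over a finite alphabet

The data consist of $k$ chunks of equal size. We consider one coordinate of the partial gradients, so $g_0,\ldots,g_{k-1}$ are arbitrary elements of an abelian group $A$, and the master wants $g=\sum_jg_j$.

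In a *$q$-ary gradient code*, $|A|=q$ and each worker sends one of $q$ symbols, an arbitrary function of the $g_j$ that it holds. The code *tolerates $s$ stragglers* if any $n-s$ messages determine $g$. Equivalently,

$$\text{two inputs with different sums give different messages at }r\text{ or more workers.}\tag{1}$$

All codes below tolerate $s$ stragglers. By (1), every chunk has at least $r$ holders. The code is *balanced* if every worker holds exactly $L:=pk$ chunks. Every chunk then has exactly $r$ holders.

### B. Signed binary gradient coding

A linear code is given by an $n\times k$ matrix $\mathbf B$, and worker $i$ sends $\sum_jB_{ij}g_j$. A *decoding vector* for a set $I$ of workers is a row vector $\mathbf a$ supported in $I$ with $\mathbf a\mathbf B=\mathbf 1$.

**Definition II.1.** A *signed binary gradient code* is a matrix $\mathbf B\in\{0,\pm1\}^{n\times k}$ such that every set of $n-s$ workers has a decoding vector in $\{0,\pm1\}^n$, with $\mathbf a\mathbf B=\mathbf 1$ over $\mathbb Z$.

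Such a code works over every abelian group. If no minus sign occurs, the workers selected by $\mathbf a$ partition the chunks, so balance requires $n/r=k/L$ to be an integer. The next example shows that signs avoid this requirement.

**Example II.2 ($n=k=10$, $s=2$).** The workers are the edges of the complete graph on $\{1,\ldots,5\}$, and the chunks are its triangles. A triangle $u<v<w$ has coefficient $+1$ on the edges $uv$ and $vw$, and $-1$ on $uw$. Every worker holds three chunks, whereas the maximum load of BCGC and GFRC is four.

For $\Gamma\subseteq\{1,2,3,4\}$ with $|\Gamma|\le2$, put

$$a_{uv}:=1-|\Gamma\cap\{u,\ldots,v-1\}|\in\{0,\pm1\}\qquad(u<v).\tag{2}$$

Then $a_{uv}+a_{vw}-a_{uw}=1$, so $\mathbf a\mathbf B=\mathbf 1$. Any two edges can be given coefficient $0$. If their intervals $\{u,\ldots,v-1\}$ meet, let $\Gamma$ consist of a common point. Otherwise, take one point from each. Note also that $a_{12},a_{23}\in\{0,1\}$ for every $\Gamma$.

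Adding FRC groups lets us assume that $p$ is bounded below.

**Lemma II.3.** Let $q\ge2$, $0<\varepsilon\le1/6$ and $r\le(1-1/q-\varepsilon)n$. There is $n'\le n$ with $n'\equiv n\pmod r$ and $1/4\le r/n'\le1-1/q-\varepsilon$. A balanced code for $(n',s)$ with load $L$ extends to a balanced code for $(n,s)$ with load $L$, whose decoder adds $(n-n')/r$ further messages.

*Proof.* Take the least $n'\equiv n\pmod r$ with $r\le(1-1/q-\varepsilon)n'$. Since $1-1/q-\varepsilon\ge1/3$, minimality gives $n'<4r$. Split the other workers into groups of $r$. All workers of a group hold the same $L$ new chunks and send their sum, and at least one of them responds. ∎

## III. Balanced Gradient Codes over Small Alphabets

### A. The data assignment

We first build an exactly balanced assignment that has few distinct columns and looks random. A *block* is a set of chunks that are always assigned together. Error terms $o(1)$ refer to $n\to\infty$ and are uniform in $p$ and in the sets of blocks involved.

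**Lemma III.1.** Fix $\varepsilon>0$. Let $n$ be large, $1/4\le p\le1-\varepsilon$ and $k\in\{n,2n\}$. The chunks can be split into $b$ blocks, with $\log_2n\le b=O(\log^2n)$, and each worker $i$ can be given a set $S_i$ of blocks, so that the following hold.

1. Every worker holds exactly $L=pk$ chunks, and every block has exactly $r$ holders.
2. For each fixed $h$ and all sets of blocks $J'\subseteq J$ with $|J|\le h$, the fraction of workers with $S_i\cap J=J'$ is $p^{|J'|}(1-p)^{|J\setminus J'|}+o(1)$.
3. The set $O$ of blocks of odd size has $|O|\ge\log_2n$. If $|J|\ge2$ and $|J\triangle O|\ge2$, then
$$\frac1n\sum_i(-1)^{|S_i\cap J|}\le(1-2p)^2+o(1).$$

*Proof.*

1) *Blocks.* Let $m:=\lceil\log_2n\rceil$ and $R_0:=k$. While $R_l>3m+1$, choose $m_l\in\{m,m+1\}$ with the parity of $R_l$, and put $R_{l+1}:=(R_l-m_l)/2$. The process stops at an index $t\le\log_2k$ with $m\le R_t\le3m+1$. Put $m_t:=R_t$ and $R_{t+1}:=0$. Then $m_l=R_l-2R_{l+1}$ for all $l\le t$, so $\sum_l2^lm_l=k$. *Level* $l$ consists of $m_l$ blocks of size $2^l$. Thus $O$ is level $0$.

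2) *A random worker.* Put $X_0:=pR_0=L$ and $X_{t+1}:=0$. For $1\le l\le t$, round $pR_l-1/2$ randomly to an adjacent integer, preserving the mean, and add a fair bit. Call the result $X_l$, all choices being independent. Then $\mathbb EX_l=pR_l$ and $|X_l-pR_l|\le3/2$.

The numbers $x_l:=X_l-2X_{l+1}$ satisfy
$$\sum_l2^lx_l=L,\qquad\mathbb Ex_l=pm_l,\qquad|x_l-pm_l|\le5,$$
and the parities of $x_1,\ldots,x_t$ are independent and uniform. Given $x$, let $S$ consist of a uniformly random set of $x_l$ blocks from each level $l$, chosen independently.

The set $S$ always contains $L$ chunks, and it contains each block with probability $p$. Since $m\to\infty$, the distribution of $S$ has the property in item 2, even conditionally on any value of $x$.

3) *Parities.* Given $J$, let $\Lambda$ be the set of levels in which $J$ contains more than half of the blocks. Let $J^*$ be obtained by complementing $J$ within these levels. Then
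$$|S\cap J|\equiv|S\cap J^*|+\sum_{l\in\Lambda}x_l\pmod2.$$
We claim that, uniformly in $J$ and $x$,
$$\mathbb E\big[(-1)^{|S\cap J^*|}\,\big|\,x\big]=(1-2p)^{|J^*|}+o(1).\tag{3}$$

Fix $h$. For $|J^*|\le h$, the claim follows from step 2. For $|J^*|>h$, pair $h$ blocks of $J^*$ with distinct blocks outside $J^*$, each pair lying in one level. If $S$ contains exactly one block of some pair, exchange the blocks of the first such pair. This involution preserves probabilities and changes the parity of $|S\cap J^*|$. Hence the left side of (3) has absolute value at most $(p^2+(1-p)^2)^h+o(1)$. The main term on the right has absolute value at most $|1-2p|^h$. Letting $h$ grow proves (3).

It follows that
$$\mathbb E(-1)^{|S\cap J|}=(1-2p)^{|J^*|}\,\mathbb E(-1)^{\sum_{l\in\Lambda}x_l}+o(1).$$
If $\Lambda$ contains a level $l\ge1$, the last expectation is zero. Otherwise $J^*$ is $J$ or $J\triangle O$, so $|J^*|\ge2$ under the hypothesis of item 3. In both cases $\mathbb E(-1)^{|S\cap J|}\le(1-2p)^2+o(1)$.

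4) *Sampling.* Draw $n$ independent workers, and write $X_{i,l}$ for the value of $X_l$ at worker $i$. Consider the counts $|\{i:S_i\cap J=J'\}|$, the sums $\sum_i(-1)^{|S_i\cap J|}$ and the sums $\sum_iX_{i,l}$. There are $\exp(O(\log^2n))$ such quantities. By Hoeffding's inequality, in some outcome all of them are within $n^{2/3}$ of their means.

5) *Repair.* For each $1\le l\le t$, change $X_{i,l}$ by $\pm1$ for at most $n^{2/3}$ workers, so that $\sum_iX_{i,l}=rR_l$. Use different workers for different $l$, and give them arbitrary sets with the new values of $x$. Their loads remain $L$. The blocks of each level now have exactly $r$ holders on average, and each count is within $(t+1)n^{2/3}$ of $r$.

If some block has more than $r$ holders, another block of its level has fewer. Some worker holds the first and not the second, and we exchange the two blocks at that worker. After at most $b(t+1)n^{2/3}$ exchanges, item 1 holds. Only $o(n)$ workers were altered, so items 2 and 3 hold as well. ∎

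### B. The encoding scheme

We now attach signs to the assignment. The next lemma says that every vector modulo $1$ is detected by substantially more than $r$ workers, apart from one explicit family of vectors.

**Lemma III.2.** Fix $0<\varepsilon\le1/6$, and put $\gamma:=\varepsilon/8$. Let $n$ be large, let $1/4\le p\le1/2-\varepsilon$, and take the assignment of Lemma III.1. There are vectors $\mathbf m_i\in\{0,\pm1\}^b$ with supports $S_i$, and a number $\delta$ with $b^{-O_\varepsilon(1)}\le\delta\le b^{-2}$, such that every $\boldsymbol\theta\in(\mathbb R/\mathbb Z)^b$ satisfies at least one of the following.

- (i) At least $r+2\gamma n$ workers have $\|\mathbf m_i\cdot\boldsymbol\theta\|\ge\delta$.
- (ii) There are $\mathbf o\in\{\mathbf 0,\frac12\mathbf 1_O\}$ and a block $j$ such that $\|\theta_l-o_l\|\le b^{-3}$ for all blocks $l\ne j$.

*Proof.* Choose all signs independently and uniformly. Fix $h$ with $(3/4)^h\le\varepsilon$. Put $\tau_a:=b^{-3-2a}$ for $0\le a\le h$, and $\delta:=\tau_h/8$.

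Fix $\boldsymbol\theta$, and call worker $i$ *good* if $\|\mathbf m_i\cdot\boldsymbol\theta\|\ge2\delta$. We show that either (ii) holds with the bound $b^{-3}/2$, or the expected fraction of good workers is at least $p+\varepsilon/2-o(1)$.

Let $G_a:=\{l:\|2\theta_l\|>\tau_a\}$, so that $G_0\subseteq\cdots\subseteq G_h$. Reversing the sign at a block $l\in S_i$ changes $\mathbf m_i\cdot\boldsymbol\theta$ by $\pm2\theta_l$. Hence a worker whose set meets $G_h$ is good with probability at least $1/2$.

1) *Case $|G_h|\ge h$.* By item 2 of Lemma III.1, the expected fraction of good workers is at least
$$\tfrac12\big(1-(1-p)^h\big)-o(1)\ge p+\varepsilon/2-o(1).$$

2) *A gap between scales.* If $|G_h|<h$, then $G:=G_a=G_{a+1}$ for some $a<h$. Each $\theta_l$ with $l\notin G$ is within $\tau_{a+1}/2$ of $0$ or $1/2$, and these deviations add up to at most $\tau_a/4$. Each $\theta_l$ with $l\in G$ is more than $\tau_a/2$ away from both points. Let $J$ be the set of $l\notin G$ with $\theta_l$ near $1/2$. Whatever the signs, worker $i$ is good if
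$$|S_i\cap G|=1,\qquad\text{or if}\qquad S_i\cap G=\emptyset\ \text{ and }\ |S_i\cap J|\text{ is odd}.\tag{4}$$

3) *Case $|G|\ge2$.* Let $P_0$ and $P_1$ be the probabilities that a binomial variable with parameters $|G|$ and $p$ equals $0$ and $1$. The expected fraction of good workers is at least $(1+P_1-P_0)/2-o(1)$. Moreover,
$$P_0-P_1=(1-p)^{|G|-1}\big(1-p-|G|p\big)\le\max\{0,1-3p\}.$$
The fraction is therefore at least $\min\{1/2,3p/2\}-o(1)\ge p+\varepsilon/2-o(1)$.

4) *Case $|G|\le1$.* Alternative (ii) holds with the bound $b^{-3}/2$ if $G=\emptyset$ and $\min\{|J|,|J\triangle O|\}\le1$. It also holds if $G=\{j\}$ and $J\in\{\emptyset,O\setminus\{j\}\}$.

In the remaining cases, some $J'\in\{J,J\cup G\}$ satisfies $|J'|\ge2$ and $|J'\triangle O|\ge2$. This is immediate if $G=\emptyset$. If $G=\{j\}$ and $|J|=1$, take $J'=J\cup\{j\}$. If $G=\{j\}$ and $|J|\ge2$, take the choice that differs from $O$ at $j$.

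By (4), every worker with $|S_i\cap J'|$ odd is good. By item 3 of Lemma III.1, these workers form a fraction at least $2p(1-p)-o(1)\ge p+\varepsilon/2-o(1)$.

5) *All vectors at once.* Let $Q:=\lceil b/\delta\rceil$. The grid of vectors with coordinates in $Q^{-1}\mathbb Z/\mathbb Z$ has $Q^b=e^{o(n)}$ points. The workers' signs are independent. By Hoeffding's inequality, they can be chosen so that every grid point satisfies (ii) with the bound $b^{-3}/2$ or has at least $r+\varepsilon n/4$ good workers.

Rounding an arbitrary $\boldsymbol\theta$ to the grid changes each coordinate by at most $1/Q\le b^{-3}/2$, and each $\mathbf m_i\cdot\boldsymbol\theta$ by at most $\delta$. The lemma follows. ∎

### C. Decoding by a signed sum

The main theorem follows by showing that a sparse random signed sum of the responding workers is a decoding vector with positive probability.

**Theorem III.3.** For every $\varepsilon>0$ there are $s_0$ and $C$ with the following property. If $s\ge s_0$ and $s+1\le(1/2-\varepsilon)n$, then there is a balanced signed binary gradient code for $n$ workers and $s$ stragglers. It has $k=2n$ chunks if $n$ and $s$ are both odd, and $k=n$ chunks otherwise. Its decoding vectors can be chosen with at most $n/(s+1)+(\log s)^C$ nonzero entries.

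*Proof.* We may assume $\varepsilon\le1/6$ and, by Lemma II.3, $p\ge1/4$. That reduction preserves the parity of $n$ when $s$ is odd. By the choice of $k$, if $L$ is even then $k$ is even.

Take the vectors $\mathbf m_i$ of Lemma III.2, and give each chunk the coefficient of its block. The resulting matrix is balanced. For a set $T$ of $s$ stragglers, we must write $\mathbf 1\in\mathbb Z^b$ as a short signed sum of distinct rows $\mathbf m_i$ with $i\notin T$.

1) *A heavily erased block.* If every block has at least $\gamma n$ holders outside $T$, put $R:=[n]\setminus T$ and $\mathbf v:=\mathbf 1$, and call every block *active*.

Otherwise, some block $j_0$ has fewer than $\gamma n$ holders outside $T$. It has at least one such holder $i_0$, since $|T|<r$. Choose $a_{i_0}=\pm1$ so that $\mathbf v:=\mathbf 1-a_{i_0}\mathbf m_{i_0}$ vanishes at $j_0$. Let $R$ be the set of workers outside $T$ that do not hold $j_0$, and call the blocks other than $j_0$ active. Fewer than $\gamma n$ stragglers do not hold $j_0$. By item 2 of Lemma III.1, every active block therefore has at least $(p(1-p)-\gamma-o(1))n\ge\gamma n$ holders in $R$.

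In both cases, at most $r+\gamma n$ workers lie outside $R$, and every active block has at least $\gamma n$ holders in $R$. The entries of $\mathbf v$ have absolute value at most $2$. The vector $\mathbf v$ and the rows in $R$ vanish at the inactive block, if there is one. It remains to write $\mathbf v$ as a signed sum of rows in $R$.

2) *A dichotomy.* We claim that, for every $\boldsymbol\theta$,
$$\cos(2\pi\,\mathbf v\cdot\boldsymbol\theta)\ge\tfrac12\qquad\text{or}\qquad\big|\{i\in R:\|\mathbf m_i\cdot\boldsymbol\theta\|\ge\delta\}\big|\ge\gamma n.\tag{5}$$
This is clear under alternative (i) of Lemma III.2. Under (ii), write $\boldsymbol\theta=\mathbf o+\boldsymbol\eta$, where $\|\eta_l\|\le b^{-3}$ for $l\ne j$. Note that $|S_i\cap O|\equiv L$ and $|O|\equiv k\pmod2$.

Suppose that $\mathbf o\ne\mathbf 0$ and $L$ is odd. Every worker that does not hold $j$ has $\|\mathbf m_i\cdot\boldsymbol\theta\|\ge1/2-b^{-2}$. At least $n-2r-\gamma n\ge\gamma n$ of these workers lie in $R$, so (5) holds.

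Otherwise, $\mathbf o=\mathbf 0$ or both $L$ and $k$ are even. Then $\mathbf v\cdot\mathbf o$ and all $\mathbf m_i\cdot\mathbf o$ are integers, and we may replace $\boldsymbol\theta$ by $\boldsymbol\eta$. If $j$ is active and $\|\eta_j\|\ge2b^{-2}$, its holders in $R$ have $\|\mathbf m_i\cdot\boldsymbol\eta\|\ge b^{-2}\ge\delta$. If not, $\|\mathbf v\cdot\boldsymbol\eta\|\le6b^{-2}$. This proves (5).

3) *Fourier inversion.* Put $\lambda:=b^2/(\gamma\delta^2n)$, which is at most $1$ for large $n$. For $i\in R$, independently let $a_i$ equal $1$ and $-1$ with probability $\lambda/4$ each, and $0$ otherwise. The characteristic function of $\mathbf W:=\sum_{i\in R}a_i\mathbf m_i$ is
$$\Phi(\boldsymbol\theta)=\prod_{i\in R}\big(1-\lambda\sin^2(\pi\,\mathbf m_i\cdot\boldsymbol\theta)\big)\ge0,$$
and
$$\Pr[\mathbf W=\mathbf u]=\int\Phi(\boldsymbol\theta)\cos(2\pi\,\mathbf u\cdot\boldsymbol\theta)\,d\boldsymbol\theta\qquad(\mathbf u\in\mathbb Z^b).$$
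Thus $\mathbf 0$ is a most likely value of $\mathbf W$. Since $\mathbf W$ takes at most $(2n+1)^b\le e^{b^2}$ values, we get $\int\Phi\ge e^{-b^2}$.

Where the second alternative of (5) holds, the inequality $\sin^2(\pi x)\ge4\|x\|^2$ gives $\Phi\le e^{-4\lambda\gamma n\delta^2}=e^{-4b^2}$. Therefore
$$\Pr[\mathbf W=\mathbf v]\ge\tfrac12\int\Phi-\tfrac32e^{-4b^2}\ge\tfrac13e^{-b^2}.$$

4) *Sparsity.* The number of nonzero $a_i$ has mean at most $\lambda n/2$. By the Chernoff bound, it exceeds $3\lambda n$ with probability at most $2^{-3\lambda n}\le2^{-3b^2}<\frac13e^{-b^2}$. Hence some outcome has $\mathbf W=\mathbf v$ and at most $3\lambda n=(\log s)^{O_\varepsilon(1)}$ nonzero coefficients. The worker $i_0$ and the groups of Lemma II.3 contribute at most $1+n/r$ more. ∎

### D. Larger alphabets

With three or more symbols, the same assignment tolerates more stragglers, and the master learns the contribution of every block.

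**Theorem III.4.** Let $q\ge3$ and $\varepsilon>0$. If $s\ge s_0(q,\varepsilon)$ and $s+1\le(1-1/q-\varepsilon)n$, then there is a balanced $q$-ary gradient code with $k=n$ for every abelian group $A$ of order $q$. The code is linear if $A=\mathbb F_q$.

Moreover, each worker holds $O(\log^2s)$ blocks, its message depends on one $q$-ary symbol per block, and any $n-s$ messages determine the symbols of all blocks.

*Proof.* Assume $\varepsilon\le1/6$. By Lemma II.3 we may assume $p\ge1/4$, the chunks of each added group forming one more block. Take the assignment of Lemma III.1.

Let $y_j\in A$ be the sum over block $j$. Worker $i$ sends $\sum_{j\in S_i}\pi_{ij}(y_j)$, where the $\pi_{ij}$ are independent uniform permutations of $A$. If $A=\mathbb F_q$, use multiplication by independent uniform nonzero scalars instead. It suffices to show that any two distinct vectors $\mathbf y,\mathbf y'$ give different messages at $r$ or more workers. Let $J$ be the set of blocks where they differ.

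1) *One block.* If $|J|=1$, all $r$ holders of that block send different messages.

2) *Several blocks.* Let $|J|\ge2$. The two messages of worker $i$ differ by a sum of $|S_i\cap J|$ independent uniform nonzero elements of $A$. This sum is nonzero with probability
$$(1-1/q)\big(1-z^{|S_i\cap J|}\big),\qquad z:=-\frac1{q-1}.$$
Put $\beta:=1-p+pz$. Then $\varepsilon\le\beta<1$ and $p=(1-1/q)(1-\beta)$. Fix $h$ with $(7/8)^h\le\varepsilon^2$.

If $|J|\le h$, the average of $z^{|S_i\cap J|}$ over the workers is $\beta^{|J|}+o(1)$. If $|J|>h$, then $|z|\le1/2$ shows that this average is at most $(1-p/2)^h+o(1)\le\varepsilon^2+o(1)$. In both cases it is at most $\beta^2+o(1)$. The expected fraction of differing messages is therefore at least
$$p(1+\beta)-o(1)\ge p+\varepsilon/4-o(1).$$
Hoeffding's inequality and a union bound over at most $q^{2b}=e^{o(n)}$ pairs complete the proof. ∎

### E. An explicit code for every $s\ge2$

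The preceding codes require $s$ to be large. To cover every $s\ge2$, we chain copies of Example II.2 along the edges $12$ and $23$. We call the other eight edges *inner*. In this subsection, $k=2n$ and $L=2r$. The first step adjusts the loads within one copy.

**Lemma III.5.** Let $Y,Y'\subseteq[k]$ have even sizes, and let each of the four cells of their Venn diagram contain at least $10L$ chunks. Suppose that
$$|Y\triangle Y'|\equiv0,\qquad|Y'|\equiv|Y|-2k\pmod L.$$
Then each chunk can be given a triangle on $\{1,\ldots,5\}$ so that:

1. its triangle contains $12$ if and only if it lies in $Y$;
2. its triangle contains $23$ if and only if it lies outside $Y'$;
3. for each inner edge, the number of chunks whose triangle contains that edge is a multiple of $L$.

*Proof.*

1) *Inversion.* Give each triangle $\Delta$ a real weight $w_\Delta$, with total $k$, and put $\mu_e:=\sum_{\Delta\ni e}w_\Delta$. Let $E(\Delta)$ consist of the three edges of $\Delta$ and the edge disjoint from $\Delta$. Every other triangle contains exactly one edge of $E(\Delta)$, so
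$$w_\Delta=\frac12\Big(\sum_{e\in E(\Delta)}\mu_e-k\Big),\qquad k=\frac13\sum_e\mu_e.\tag{6}$$
There are ten triangles and ten edges. Hence $w\mapsto\mu$ is a linear bijection, with inverse (6).

2) *A fractional solution.* Items 1 and 2 allow the following triangles in the four cells:

| Cell | Triangles |
|---|---|
| $Y\setminus Y'$ | $123$ |
| $Y\cap Y'$ | $124,\ 125$ |
| $[k]\setminus(Y\cup Y')$ | $234,\ 235$ |
| $Y'\setminus Y$ | $134,\ 135,\ 145,\ 245,\ 345$ |

Divide the size of each cell equally among its triangles, so that every $w_\Delta\ge2L$. Then $\mu_{12}=|Y|$, $\mu_{23}=k-|Y'|$ and $\mu_{13}+\mu_{45}=|Y\triangle Y'|$. The eight inner loads add up to $2k+|Y'|-|Y|$. Thus both $\mu_{13}+\mu_{45}$ and the sum of the other six inner loads are multiples of $L$.

3) *Rounding.* Round each inner load up or down to a multiple of $L$, preserving these two sums. By (6), each weight changes by less than $2L$ and stays positive. The new weights are integers, because $k$ and all the loads are even. The values $k$, $\mu_{12}$, $\mu_{23}$ and $w_{123}$ are unchanged, and hence so is the total weight of each cell. Distribute the chunks of each cell according to the new weights. ∎

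We link the copies in a path when $r$ is odd, and in a ring when $r$ is even.

**Theorem III.6.** For every $s\ge2$ and $n\ge55(s+1)$, there is an explicit balanced gradient code $\mathbf B\in\{0,\pm1\}^{n\times2n}$ with integer decoding vectors. Their entries lie in $\{0,\pm1\}$ if $s$ is even, and in $\{0,\pm1,\pm2\}$ if $s$ is odd.

*Proof.* Put $\nu:=\lfloor r/2\rfloor$.

1) *The linking sets.* We construct $Y_1,\ldots,Y_{\nu+1}$ with $|Y_i|\equiv-2(i-1)k\pmod L$, such that each pair $(Y_i,Y_{i+1})$ satisfies the hypotheses of Lemma III.5. In the ring case, indices are read modulo $\nu$. This is consistent because $2\nu k=rk\equiv0\pmod L$.

Since $k\ge55L$, we can reserve four disjoint regions: a set $W$ of $10L$ chunks, an unused set of $10L$ chunks, and regions of $2L$ and $33L$ chunks.

In the third region, choose sets $I_1,\ldots,I_\nu$ with
$$|I_i|<r,\qquad|I_i|\equiv-(2i-1)k\pmod r,\qquad I_{i-1}\cap I_{i+1}=\emptyset.$$
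In the path case, put $I_0=I_{\nu+1}=\emptyset$. In the fourth region, choose sets $P_i$ with $10L\le|P_i|<11L$ and $P_i\cap P_{i+1}=\emptyset$, such that
$$Y_i:=W\cup P_i\cup I_{i-1}\cup I_i$$
has the required size modulo $L$. Both choices can be made greedily, since each set must avoid at most two others.

Now $Y_i\cap Y_{i+1}=W\cup I_i$, so
$$|Y_i\triangle Y_{i+1}|\equiv-(4i-2)k-2|I_i|\equiv0\pmod L.$$
All four cells contain at least $10L$ chunks.

The ring with $\nu=2$ needs one change. Choose $I_1$ with the size above, drop the disjointness condition on the sets $I_i$, and put $I_2=\emptyset$. The computation for $i=1$ then covers both pairs, since they have the same symmetric difference.

2) *The workers.* For $1\le i\le\nu$, apply Lemma III.5 to $(Y_i,Y_{i+1})$. For each inner edge, split the chunks whose triangle contains it among workers that hold $L$ chunks each, with the signs of Example II.2. These workers form *stage* $i$.

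In the path case, add two *end stages*. Stage $0$ splits $Y_1$, and stage $\nu+1$ splits $[k]\setminus Y_{\nu+1}$, among workers with $L$ chunks each and all signs $+1$. This is possible because $|Y_1|\equiv0$ and $k-|Y_{\nu+1}|\equiv rk\equiv0\pmod L$.

Chunk $j$ has $2+\mathbf 1[j\in Y_{i+1}]-\mathbf 1[j\in Y_i]$ holders in stage $i$, for $1\le i\le\nu$. Its total number of holders is $2\nu$ in the ring and $2\nu+1$ in the path, which equals $r$ in both cases. There are therefore $kr/L=n$ workers, and the assignment is balanced.

3) *What a stage provides.* Put $u_i:=\sum_{j\in Y_i}g_j$. In stage $i$, the omitted edges $12$ and $23$ would carry $u_i$ and $g-u_{i+1}$. So each vector (2) gives a signed sum of messages of stage $i$ equal to
$$E_i=g-\alpha_iu_i-\alpha_i'(g-u_{i+1}),\qquad\alpha_i,\alpha_i'\in\{0,1\}.$$
Any two edges can be given coefficient zero. Hence some $E_i$ is available if the stage has at most two stragglers. With one straggler, we can also require either $\alpha_i=0$ or $\alpha_i'=0$. With none, we can require both and obtain $g$. We may thus assume that each of the stages $1,\ldots,\nu$ has a straggler.

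An end stage without stragglers provides $E_0=u_1$, with $(\alpha_0,\alpha_0')=(0,1)$, or $E_{\nu+1}=g-u_{\nu+1}$, with $(\alpha_{\nu+1},\alpha'_{\nu+1})=(1,0)$.

4) *A usable run of stages.* Call one of the stages $1,\ldots,\nu$ *light* if it has one straggler, and *heavy* if it has at least three. Call an end stage light if it has no straggler. We claim that there are light stages $i<i'$ with no heavy stage between them. In the ring we extend the indices periodically and require $i'\le i+\nu$.

Suppose not. In the ring, there are then at least as many heavy stages as light ones, which gives at least $2\nu=r$ stragglers. In the path, suppose that $c$ of the stages $1,\ldots,\nu$ and $c'$ of the end stages are light. There are at least $c+c'-1$ heavy stages, and hence at least
$$2\nu-c+(c+c'-1)+(2-c')=r$$
stragglers. Both cases are impossible.

5) *Decoding.* Choose $E_i,\ldots,E_{i'}$ with $\alpha_i=0$ and $\alpha'_{i'}=0$. Let $j'$ be the first index with $\alpha'_{j'}=0$, and let $j\le j'$ be the last index up to $j'$ with $\alpha_j=0$. All other coefficients in $E_j,\ldots,E_{j'}$ equal $1$, so the sum telescopes:
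$$E_j+\cdots+E_{j'}=g.$$
Each stage is used at most once, except that one stage of the ring may be used twice. This gives the stated coefficients. ∎

## IV. Sharp Thresholds and Comparison with the Cyclic Assignment

### A. The threshold for a $q$-ary alphabet

The ranges in Section III are asymptotically best possible. At the threshold, the least possible maximum load jumps from its ideal value to the whole dataset.

**Theorem IV.1.** Let $A$ be an abelian group of order $q\ge2$.

1. For every $\varepsilon>0$, a balanced $q$-ary gradient code for $A$ with $k\le2n$ exists for all but finitely many pairs $(n,s)$ with $s\ge2$ and $s+1\le(1-1/q-\varepsilon)n$. It is linear if $A=\mathbb F_q$.
2. If $s+1>(1-1/q)n$, then in every $q$-ary gradient code for $A$, with any number of chunks, some worker holds all the chunks.

Consequently, suppose that $(s+1)/n\to p_0\in(0,1)$ as $n\to\infty$, and that $1/(1-p_0)$ is not an integer. Then, for large $n$, the least alphabet size of a balanced code is $\lceil1/(1-p_0)\rceil$.

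*Proof.*

1) *Existence.* Theorem III.3 for $q=2$, and Theorem III.4 for $q\ge3$, cover all $s\ge s_0$. Theorem III.6 covers all $n\ge55(s+1)$. Finitely many pairs remain.

2) *Converse.* Suppose that every worker misses some chunk. Fix $c\in A\setminus\{0\}$. Draw two independent inputs, one uniformly among those with sum $0$ and one uniformly among those with sum $c$.

On any proper subset of the chunks, both inputs are uniform. The two messages of each worker are therefore independent and identically distributed on $q$ symbols, so they agree with probability at least $1/q$. Some pair of inputs gives different messages at no more than $(1-1/q)n<r$ workers. This contradicts (1).

The last assertion follows because $p_0<1-1/q$ exactly when $q>1/(1-p_0)$, and equality is excluded. ∎

Over $\mathbb F_2$, the restrictions on $s$, $k$ and the margin reflect actual obstructions. They also apply to signed binary codes, by reduction modulo $2$.

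We use a theorem of Green and Sanders [10, Th. 1.3]. For a real function on $\mathbb F_2^m$, its *spectral norm* is the sum of the absolute values of the coefficients in its expansion in characters. This norm is submultiplicative. The theorem states that a $\{0,1\}$-valued function of spectral norm at most $M$ is a signed sum of at most $C(M)$ indicator functions of subgroups.

**Proposition IV.2.** Suppose that a balanced gradient code over $\mathbb F_2$ exists with parameters $n$, $s$ and $k$.

1. If $s=1$, then $n$ is even.
2. If $n$ and $s$ are both odd, then $k\ne n$.
3. If $n=2(s+1)+e$ with $e\ge1$, then $n+e$ is a signed sum of at most $C'(e)$ powers of two. For each fixed $e\ge1$, only $(\log N)^{O_e(1)}$ values $s\le N$ are therefore possible.

*Proof.* Flipping one $g_j$ changes the sum. By (1), it flips the messages of all $r$ holders of chunk $j$. Each message is thus the sum of the worker's inputs plus a constant, and we may take the code to be the incidence matrix $\mathbf B$ of the assignment.

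1) The chunks are the edges of a regular multigraph on the workers. The indicator of an odd cycle would have sum $1$ and all messages zero. So the multigraph is bipartite, and regularity makes $n$ even.

2) If $k=n$, every row has even weight $s+1$. The all-ones input then has sum $1$ and all messages zero, contradicting (1).

3) Let $G\subseteq\mathbb F_2^k$ be the subgroup of vectors of even weight, and fix $\mathbf x_0\notin G$. Write $\mathbf b_i$ for the rows of $\mathbf B$. By (1), the function
$$f(\mathbf y):=2\operatorname{wt}\big(\mathbf B(\mathbf x_0+\mathbf y)\big)-2r=e-\sum_i(-1)^{\mathbf b_i\cdot\mathbf x_0}(-1)^{\mathbf b_i\cdot\mathbf y}$$
is nonnegative on $G$.

Two vectors define the same character of $G$ only if they are equal or complementary. Every row has weight strictly between $0$ and $k/2$. Hence no row defines the trivial character, and no terms in the sum cancel. The Fourier coefficients $F(\chi):=\mathbb E_{\mathbf y}f(\mathbf y)\chi(\mathbf y)$ are therefore integers with $\sum_\chi|F(\chi)|=n+e$.

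Since $f\ge0$, the function $F$ on the dual group has spectral norm $\mathbb Ef=e$. In particular, $|F|\le e$. For $1\le u\le e$, the indicator of $\{|F|=u\}$ is a polynomial in $F$, with coefficients depending only on $e$ and $u$. Its spectral norm is thus bounded in terms of $e$. By the Green–Sanders theorem, the size of this set is a signed sum of boundedly many powers of two. So is $n+e=\sum_uu\,|\{|F|=u\}|$.

After equal exponents are merged, all exponents in such a sum are at most $\log_2(n+e)+C'(e)$. This gives the count. ∎

### B. The cyclic assignment needs growing fields

In the *cyclic assignment* of [2], [3], we have $k=n$ and worker $i$ holds the chunks $i,\ldots,i+s$ modulo $n$. BCGC uses this assignment when $(s+1)\mid n$, and otherwise alters $s+1$ of its rows [1]. The next theorem shows that, with linear coding over a fixed finite field, some alteration is unavoidable in general.

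We use a lemma of Seymour, published in [11]: if $C$ is a largest circuit of a connected matroid $M$, then every circuit of $M/C$ has fewer than $|C|$ elements.

**Theorem IV.3.** Suppose that an $\mathbb F_q$-linear code on the cyclic assignment tolerates $s\ge1$ stragglers.

1. If $q=2$, then $(s+1)\mid n$.
2. If $n=\ell(s+1)+1$, then $n<(\ell q+1)^q$. For fixed $\ell$, this gives $q\ge(1-o(1))\log n/\log\log n$.

*Proof.* Column $j$ of $\mathbf B$ has support exactly $N_j:=\{j-s,\ldots,j\}$, by (1).

*Part 1.* Take a decoding vector $\mathbf a$ that vanishes on $s$ elements of $N_0$. It has exactly one nonzero entry in $N_0$. Subtracting the equations for consecutive columns shows that $\mathbf a$ has period $r$ modulo $n$, and hence period $\gcd(n,r)$. Since $|N_0|=r$, this forces $\gcd(n,r)=r$.

*Part 2.*

1) *A matroid.* Let $U\subseteq\mathbb F_q^n$ be the column space of $\mathbf B$. The functional $\varphi(\mathbf B\mathbf x):=\sum_jx_j$ is well defined on $U$, and it vanishes on vectors of weight at most $s$.

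No nonzero $\mathbf u\in U$ is supported on a proper subset of $N_0$. Otherwise, subtracting a multiple of $\mathbf u$ from column $0$ would give a vector of weight at most $s$ with $\varphi=1$. Hence $\dim U\le n-s$. The columns $s,\ldots,n-1$ are in echelon form, so equality holds.

The space $V:=\mathbb F_q^n/\ker\varphi$ thus has dimension $r$. Let $v_i\in V$ be the image of the $i$-th unit vector, and let $w$ be the common image of the columns. Then $w$ is not in the span of any $s$ of the $v_i$, but it is in the span of $\{v_i:i\in N_j\}$. So every $N_j$ is a basis of the matroid $M$ of the vectors $v_i$. Averaging $|X\cap N_j|$ over $j$ gives
$$\operatorname{rk}(X)\ge p|X|\qquad\text{for all }X\subseteq[n].\tag{7}$$

2) *Circuits are small.* Let $C$ be a circuit, with $\sum_{i\in C}c_iv_i=0$ and all $c_i\ne0$. Extend $C$ to a spanning set $D$ of size $r+1$, and write $w=\sum_{i\in D}d_iv_i$. If two of the ratios $d_i/c_i$, $i\in C$, were equal, we could eliminate two terms and express $w$ by $s$ vectors. The ratios are therefore distinct, and $|C|\le q$.

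3) *Contractions have few components.* Let $Z\subseteq[n]$, and let $X$ be a component of $M/Z$, of rank $\rho_X$. By (7),
$$\rho_X=r-\operatorname{rk}([n]\setminus X)\le p|X|<|X|/\ell,$$
so $\ell\rho_X\le|X|-1$. The ranks of the components add up to at least $r-|Z|$. Summing over $X$ and using $n=\ell r+1$, we find that $M/Z$ has at most $1+(\ell-1)|Z|$ components.

4) *Iteration.* Start with $Z_0:=\emptyset$. Obtain $Z_{h+1}$ from $Z_h$ by adding every one-element component of $M/Z_h$ and a largest circuit of every other component. By step 2 and Seymour's lemma, the circuits of $M/Z_h$ have at most $q-h$ elements. All components of $M/Z_{q-1}$ are therefore single elements, and $Z_q=[n]$.

By step 3,
$$1+|Z_{h+1}|\le(\ell q+1)(1+|Z_h|).$$
Hence $n+1\le(\ell q+1)^q$. ∎

For $n=3(s+1)+1$ and $s\to\infty$, linear codes on the cyclic assignment thus need unbounded fields. Theorem III.3 attains the same load over $\mathbb F_2$.

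## V. Compatibility with Gradient Compression

It is shown in [1] that a code with coefficients $0$ and $1$, followed by a compressor, performs uncoded compressed gradient descent on a coarser partition of the data. Theorem III.4 gives this conclusion with perfect balance, because its codes can be applied to the bits that the compressor produces.

**Proposition V.1.** Let $\varepsilon>0$, $s\ge s_0(\varepsilon)$ and $s+1\le(3/4-\varepsilon)n$. There are a partition $\mathcal P$ of the $n$ chunks and a balanced assignment with the following property. For every deterministic compressor $\mathcal C$ whose output is described by $2t$ bits, each worker sends $2t$ bits, and any $n-s$ messages determine exactly
$$\sum_{P\in\mathcal P}\mathcal C\Big(\sum_{j\in P}\mathbf g_j\Big),$$
where the $\mathbf g_j$ are the partial gradient vectors. Each worker calls the compressor $O(\log^2s)$ times.

*Proof.* Apply Theorem III.4 with $A=\mathbb F_4$, and let $\mathcal P$ be its set of blocks. Each worker compresses the gradient of each of its blocks and reads the output as $t$ symbols of $\mathbb F_4$. All holders of a block obtain the same symbols. The worker encodes each of the $t$ positions separately. The master recovers the symbols of every block, decompresses them and adds the results. ∎

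The update does not depend on which workers straggle, and decoding adds no error. The convergence bound for compressed gradient descent on a coarse partition [1, Prop. IV.7] therefore applies, under the assumptions stated there.

**Remark V.2 (Compressing after encoding).** Suppose instead that the workers compress the real messages of the code in Theorem III.3. All decoding coefficients have absolute value at most $1$. By [1, Prop. IV.2], the decoded error is at most $n/(s+1)+(\log s)^C$ times the largest compression error of a worker. The corresponding factor for BCGC is $\lceil n/(s+1)\rceil$. With this order of operations, the update need not come from a partition of the data.

## VI. Conclusion

Balanced gradient coding needs neither divisibility nor a large field. For coordinatewise codes over $q$ symbols, the asymptotic threshold is the straggler fraction $1-1/q$. For large $s$ and straggler fractions bounded below one half, additions and subtractions suffice. The cyclic assignment does not share these properties.

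Three questions remain open. First, Theorems III.3 and III.4 are probabilistic, and we have neither estimated $s_0$ nor given an efficient way to find the signed decoders of Theorem III.3. Explicit codes near the threshold would be useful. Second, over $\mathbb F_2$, the margin $n-2(s+1)$ that guarantees a balanced code is unbounded and is $o(s)$, but its order is unknown. Third, we do not know whether the coefficients $\pm2$ in Theorem III.6 can be avoided for small odd $s$.
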